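\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\Lt}{\mathcal{L}_2}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\title{\LARGE\bf Robust $\mathcal{L}_2$ Filtering of Possibly Unstable Uncertain Linear Systems via Pairwise LMIs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust $H_\infty$ filters are normally derived under the assumption that every admissible plant is stable. We determine when a robust filter exists without this assumption. Consider any family of continuous-time linear time-invariant plants of order $n$, initially at rest. Let $\nu$ be the worst gain from the disturbances to the disagreement between two plants that produce the same measurements. For each pair, this gain is given by an LMI problem. We prove that the best robust $\Lt$ gain of a causal nonlinear filter lies between $\nu/\sqrt2$ and $100\sqrt n\,\nu$, and that the order $\sqrt n$ cannot be improved. Stability, compactness, identifiability and persistent excitation are not assumed. The proof rests on a maximal inequality for rational filters, and the general filter has unbounded memory. For constant norm-bounded uncertainty satisfying a rank condition, we also construct a finite-dimensional filter. Finally, suppose that norm-bounded uncertainty acts on an exponentially unstable mode and that all equations are disturbed independently. Then linear filters can do no better than treat the uncertainty as an unknown input, and the same holds for all filters if the parameters may drift, however slowly.
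\end{abstract}

\emph{Keywords:} Uncertain Systems, Robust $H_\infty$ Filtering, Unstable Plants, Multiple-Model Estimation, Maximal Inequalities

\section{Introduction}

A robust $H_\infty$ filter keeps the $\Lt$ gain from the disturbance to the estimation error below a given level for every plant in an uncertainty set. Riccati designs for norm-bounded uncertainty go back to \cite{Fu,deSouza}, and designs based on linear matrix inequalities (LMIs) followed; see for example \cite{Geromel}. Abbaszadeh and Marquez \cite{AM} combined parametric uncertainty with a Lipschitz nonlinearity and traded the attenuation level against the admissible Lipschitz constant. All these designs need a stable plant, because the plant state drives the error through the model mismatch. In \cite{AM} this requirement is described as the price paid for robustness to parametric uncertainty. It excludes integrators, undamped oscillators and open-loop unstable processes, for which a nominal filter needs only detectability. This paper asks when the price must really be paid. The question is already present for linear plants, and we answer it there.

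For finitely many plants, common linear observers were studied in \cite{Yao}. The work closest to ours is on minimax multiple-model estimation. Kjellqvist and Rantzer \cite{KR} constructed a minimax estimator for a finite set of discrete-time plants, and Kjellqvist \cite{Kj} bounded its performance from both sides by Riccati recursions attached to pairs of models. These papers measure the error at a single instant. An $\ell_2$ gain bound and the treatment of infinite model sets are both left for future work in \cite{KR}. Gain bounds for multiple-model adaptive \emph{control} are developed in \cite{BF}, and statistical estimation of signals obeying an unknown recurrence is treated in \cite{Ost}.

For the error at one instant, it is a classical principle of optimal recovery that pairs of indistinguishable objects determine the optimal error up to a factor of two \cite{MR}. The same argument handles a smoother, which may use one explanation of the data on the whole time interval. It does not handle the accumulated error of a causal filter. Such a filter has to revise its explanation as data arrive, and each revision may add to the error. We show that for time-invariant plants the total cost of the revisions is controlled by the plant order alone. The results are as follows.
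\begin{itemize}
\item (Existence) A family of linear time-invariant plants of order $n$ has a causal filter with finite $\Lt$ gain if and only if a pairwise LMI index $\nu$ is finite. The optimal gain lies between $\nu/\sqrt2$ and $100\sqrt n\,\nu$, whatever the number of plants and the size of their matrices (Theorem 1).
\item (Sharpness) A factor of order $\sqrt n$ does occur, in families with known inputs and noise-free measurement channels (Theorem 2).
\item (Constant norm-bounded uncertainty) If the uncertainty channel is left invertible and none of its unstable zeros is a possible pole of the plant, a stable linear system followed by a static Lipschitz map is a robust filter (Theorem 3).
\item (The price of instability) Let the uncertainty act on an exponentially unstable mode, and let all equations be disturbed independently. If the filter is linear, or if the parameters may drift, the optimal gain equals that of the unknown-input problem (Theorem 4).
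\end{itemize}
The main tool is an inequality which, to our knowledge, is new: the pointwise supremum of the outputs of \emph{all} contractive filters of order $m$ has $\Lt$ gain at most $28\sqrt m$.

Section 2 defines the problem and the pairwise index. Section 3 constructs the filter, and Section 4 shows that the bound is sharp. Section 5 treats norm-bounded uncertainty. Section 6 covers trade-offs between plants and ends with an example.

\section{Problem Statement}

Consider the family of plants
\begin{equation}\label{plant}
(\Sigma_\theta):\quad
\dot x=A_\theta x+B_\theta w+E_\theta u,\qquad
y=C_\theta x+D_\theta w+G_\theta u,\qquad z=H_\theta x,
\end{equation}
with $x\in\mathbb R^n$ and $x(0)=0$. The unknown constant $\theta$ lies in a nonempty Borel subset $\Theta$ of a Euclidean space, and the real matrices are Borel functions of $\theta$. Nothing else is assumed about them. The input $u$ is known and may be absent, the disturbance $w$ is unknown, and both are locally square integrable. The signal $z$ is to be estimated from the \emph{data} $(u,y)$.

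We write $|\cdot|$ for the Euclidean norm, $\|f\|$ for the $\Lt$ norm of a signal and $\|f\|_T$ for its norm on $[0,T]$. For a matrix, $\|\cdot\|$ is the induced norm. The Laplace transform of an impulse response $g$ is $\hat g$, and $\|\cdot\|_\infty$ is the $H_\infty$ norm. Signals defined on $[0,\infty)$ are extended by zero to negative times.

\subsection{Disturbance Attenuation Level}

A \emph{filter} is any map from data to measurable signals $\hat z$ such that data which agree on $[0,T]$ give estimates which agree almost everywhere on $[0,T]$. It has \emph{level} $\mu$ for $\Sigma_\theta$ if
\begin{equation}\label{level}
\|z-\hat z\|_T\le\mu\|w\|_T\qquad\text{for all }u,\ w,\ T.
\end{equation}
Let $\mu^*$ be the infimum of the levels that one filter can achieve for all $\theta\in\Theta$, with $\mu^*=\infty$ if there is no such filter.

\subsection{The Pairwise Index}

For $\theta,\theta'\in\Theta$, possibly equal, let $\nu(\theta,\theta')$ be the least $\nu\ge0$ such that
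\begin{equation}\label{pair}
\|z-z'\|_T^2\le\nu^2\left(\|w\|_T^2+\|w'\|_T^2\right)
\end{equation}
for every $T$ and all trajectories of $\Sigma_\theta$ and $\Sigma_{\theta'}$ with the same data on $[0,T]$. It is infinite if no such $\nu$ exists. Put
\[
\nu(\Theta)=\sup_{\theta,\theta'\in\Theta}\nu(\theta,\theta').
\]

The index of a pair can be computed by convex optimization. Regard the two plants as one system with input $(w,w',u)$ and output $y-y'$. Its output vanishes on $[0,T]$ exactly when its input there is a fixed state feedback plus a free signal with values in a fixed subspace. This is the standard description of output-nulling trajectories through the weakly unobservable subspace \cite[Ch.~7]{TSH}. After restriction to the reachable states, the pairs of trajectories with equal data are therefore those generated by a controllable system
\begin{equation}\label{joint}
\dot\xi=\mathcal A\xi+\mathcal Bv,\quad \xi(0)=0,\qquad
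\begin{bmatrix}w\\w'\end{bmatrix}=\mathcal R\begin{bmatrix}\xi\\v\end{bmatrix},\qquad z-z'=\mathcal C\xi,
\end{equation}
with $v$ free and $\dim\xi\le2n$. For a controllable linear system, a quadratic supply rate has nonnegative integral along all trajectories from the origin if and only if it has a nonnegative quadratic storage function \cite{Willems}. Hence $\nu(\theta,\theta')\le\nu$ if and only if there is $P\ge0$ with
\begin{equation}\label{LMI}
\begin{bmatrix}\mathcal A^TP+P\mathcal A+\mathcal C^T\mathcal C&P\mathcal B\\ \mathcal B^TP&0\end{bmatrix}\le\nu^2\,\mathcal R^T\mathcal R .
\end{equation}
This inequality is linear in $P$ and $\nu^2$.

\section{$H_\infty$ Filter Synthesis}

We will turn the integral inequality \eqref{pair} into a pointwise one whose right-hand side depends on the pair only through the two disturbances. This requires a suitable measure of the present size of a disturbance.

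Let $\mathcal G_m$ be the set of real row-vector impulse responses $g$ such that $\hat g$ is rational, stable and strictly proper, $\|\hat g\|_\infty\le1$, and the entries of $\hat g$ have a common denominator of degree at most $m$. Define
\[
\cS_mw(t)=\sup_{g\in\mathcal G_m}|(g*w)(t)|,\qquad
\cM w(t)=\sup_{\tau>0}\frac1\tau\int_{t-\tau}^t|w(r)|\,dr .
\]
Both depend only on the past of $w$. By the Hardy--Littlewood theorem \cite{HL}, $\cM$ has norm at most $p/(p-1)$ on $\mathcal L_p$, $1<p<\infty$. Also, $\kappa*|w|\le(\int\kappa)\,\cM w$ for every nonnegative nonincreasing function $\kappa$ on $(0,\infty)$.

For a Hurwitz polynomial $q$, let $\mathcal H_q\subset\Lt[0,\infty)$ be the complex space of impulse responses of strictly proper fractions with denominator $q$. It has dimension $\deg q$ and is invariant under left shifts. The Hankel operator of $h$ is $(\Gamma_hf)(t)=\int_0^\infty h(t+r)f(r)\,dr$ on $\Lt[0,\infty)$. Its norm is at most $\|\hat h\|_\infty$.

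\head{Lemma 1.} \emph{For every Hurwitz polynomial $q$ of degree $m$ there is a nonincreasing function $\kappa_q$ on $(0,\infty)$, with $\int\kappa_q\le188m$, such that $|h(t)|\le\kappa_q(t)$ for all $t>0$ and all $h\in\mathcal H_q$ with $\|\Gamma_h\|\le1$.}

\head{Proof:} Let $-\lambda_1,\dots,-\lambda_m$ be the roots of $q$, ordered so that $\re\lambda_1\ge\dots\ge\re\lambda_m>0$. The Takenaka--Malmquist functions
\[
\hat e_j(s)=\frac{\sqrt{2\re\lambda_j}}{s+\lambda_j}\prod_{l<j}\frac{s-\bar\lambda_l}{s+\lambda_l},\qquad j=1,\dots,m,
\]
give an orthonormal basis of $\mathcal H_q$ \cite{HVW}. We claim that, with this ordering, each $e_j$ is concentrated on one time scale: there is $T>0$, depending on $j$, such that
\begin{equation}\label{scale}
\|e_j\|_{\Lt[\tau,2\tau]}\le3\min(\tau/T,\,T/\tau)^{1/5}\qquad\text{for all }\tau>0 .
\end{equation}
The claim is unaffected by modulation and by rescaling of time, so we may take $\lambda_j=1$. Then $\re\lambda_l\ge1$ for $l<j$. Write $\hat e_j(s)=\sqrt2\,b(s)/(s+1)$ and put
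\[
\delta=\sum_{l<j}\frac{2\re\lambda_l}{|\lambda_l|^2},\qquad T=4+\delta .
\]

\emph{Early times.} Let $s=\sigma+i\omega$ with $\sigma>0$. Since $|s+\lambda_l|\le|\lambda_l|(1+|s|)\le\sqrt2\,|\lambda_l|\,|s+1|$,
\[
|b(s)|^2=\prod_{l<j}\left(1-\frac{4\sigma\re\lambda_l}{|s+\lambda_l|^2}\right)
\le\exp\left(-\frac{\sigma\delta}{|s+1|^2}\right)\le\frac{|s+1|^2}{|s+1|^2+\sigma\delta}.
\]
As $(1+\sigma)^2\ge4\sigma$, this gives $|\hat e_j(s)|^2\le2/(\omega^2+\sigma T)$. By Parseval's identity,
\[
\int_0^\infty e^{-2\sigma t}|e_j(t)|^2dt\le(\sigma T)^{-1/2}.
\]
Taking $\sigma=1/(4\tau)$ yields $\|e_j\|_\tau\le2(\tau/T)^{1/4}$ for every $\tau$. Applied with $2\tau$, this proves \eqref{scale} for $\tau\le T$.

\emph{Late times.} Let $E(\omega)=\hat e_j(i\omega)$, so that $|E|^2=2/(1+\omega^2)$. Since $|i\omega+\lambda_l|\ge1$, we have $|\lambda_l|\le(1+|\omega|)\,|i\omega+\lambda_l|$. Therefore
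\[
\left|\frac{d}{d\omega}b(i\omega)\right|=\sum_{l<j}\frac{2\re\lambda_l}{|i\omega+\lambda_l|^2}\le2\delta(1+\omega^2).
\]
For $\Omega\ge1$ let $\chi=\Omega^2/(\Omega^2+\omega^2)$. Then $|\chi'|\le1$ and $(1+\omega^2)\chi\le\Omega^2$, so
\[
|(\chi E)'|\le(2+2\delta\Omega^2)|E|\le2T\Omega^2|E|,\qquad
\frac1{2\pi}\int|(1-\chi)E|^2d\omega\le\frac1\pi\int\frac{\omega^2\,d\omega}{(\Omega^2+\omega^2)^2}=\frac1{2\Omega}.
\]
Thus $e_j=f_1+f_2$ with $\|tf_1\|\le2T\Omega^2$ and $\|f_2\|\le\Omega^{-1/2}$. The norm of $e_j$ on $[\tau,\infty)$ is then at most $2T\Omega^2/\tau+\Omega^{-1/2}$. The choice $\Omega=(\tau/T)^{2/5}$ proves \eqref{scale} for $\tau\ge T$.

\emph{The envelope.} For $k\in\mathbb Z$ let $a_k=\sum_j\|e_j\|_{\Lt[2^k,2^{k+1}]}$. By \eqref{scale},
\[
\sum_ka_k\le\frac{6m}{1-2^{-1/5}}\le47m .
\]
Let $h\in\mathcal H_q$ with $\|\Gamma_h\|\le1$. Expanding the shifts of $h$ in the basis gives
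\[
h(r+\tau)=\sum_je_j(r)\,(\Gamma_h\bar e_j)(\tau)\qquad(r,\tau\ge0),
\]
and $\|\Gamma_h\bar e_j\|\le1$. For $t\ge2^{k+1}$, set $\tau=t-r$ and average over $r\in[2^k,2^{k+1}]$. The Cauchy--Schwarz inequality gives $|h(t)|\le2^{-k}a_k$. So
\[
\kappa_q=\sum_k2^{-k}a_k\mathbf 1_{(0,2^{k+2})}
\]
dominates $|h|$. It is nonincreasing, and its integral is $4\sum_ka_k\le188m$. $\blacksquare$

\head{Lemma 2.} \emph{For a signal $w$ of any dimension, $\cS_mw\le188m\,\cM w$ pointwise, and}
\begin{equation}\label{max}
\|\cS_mw\|_T\le28\sqrt m\,\|w\|_T\qquad\text{\emph{for all }}T.
\end{equation}

\head{Proof:} Let $g\in\mathcal G_m$ have least common denominator $q$. Lemma 1 applies to $g(t)c$ for every unit vector $c$. So $|g|\le\kappa_q$, which gives the pointwise bound.

For \eqref{max} we linearize the supremum and use the classical $TT^*$ method of Kolmogorov and Seliverstov. By causality we may set $w=0$ after time $T$. The set $\mathcal G_m$ is separable in $\Lt$, so by monotone convergence it is enough to treat the maximum over a finite subset. Let $g_t$ be a measurable choice of a member attaining this maximum at time $t$. Keep this choice fixed and define the bounded linear operator $(\mathcal Tf)(t)=(g_t*f)(t)$ on $\Lt(\mathbb R)$. For real scalar $f\in\Lt(\mathbb R)$,
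\[
\|\mathcal T^*f\|^2=2\iint_{t>t'}f(t)f(t')\,h_{t,t'}(t-t')\,dt'dt,\qquad
h_{t,t'}(\tau)=\int_0^\infty g_t(\tau+r)g_{t'}(r)^Tdr .
\]
Let $q_t$ be the least common denominator of $\hat g_t$. By shift invariance, $h_{t,t'}$ belongs to $\mathcal H_{q_t}$ as a function of $\tau\ge0$. Its Hankel operator is convolution with $g_{t'}^T$ followed by $\Gamma_{g_t}$, so it has norm at most one. Lemma 1 gives $|h_{t,t'}|\le\kappa_{q_t}$, a bound that does not involve $t'$. Consequently
\[
\|\mathcal T^*f\|^2\le2\int|f(t)|\,(\kappa_{q_t}*|f|)(t)\,dt\le376m\int|f|\,\cM f\,dt\le752m\|f\|^2 .
\]
Hence $\|\mathcal T\|\le28\sqrt m$, and \eqref{max} follows. $\blacksquare$

\medskip
The closest result to \eqref{max} that we know is the variation-norm Carleson theorem \cite{OSTTW}, which controls suprema over multipliers of bounded $r$-variation for $r<2$. It is not used here. The next proof begins with the contraction argument known from Leech's factorization problem \cite{BT,tH}.

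\head{Lemma 3.} \emph{Let $0<\nu<\infty$ and $\nu(\theta,\theta')\le\nu$. If trajectories of $\Sigma_\theta$ and $\Sigma_{\theta'}$ have the same data on $[0,t]$, then}
\begin{equation}\label{point}
|z(t)-z'(t)|\le\nu\left(\cS_{2n+1}w(t)+\cS_{2n+1}w'(t)\right).
\end{equation}

\head{Proof:} Take $P$ from \eqref{LMI}, and in \eqref{joint} put $\eta=P^{1/2}\xi/\sqrt2$ and $r=(w,w')$. Then \eqref{LMI} says that
\[
|\eta+\dot\eta|^2+|\mathcal C\xi|^2\le|\eta-\dot\eta|^2+|\nu r|^2
\]
for all $(\xi,v)$. The four vectors are linear functions of $(\xi,v)$. So there is a real matrix $U$ with $\|U\|\le1$ and
\[
\begin{bmatrix}\eta+\dot\eta\\ \mathcal C\xi\end{bmatrix}
=\begin{bmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{bmatrix}
\begin{bmatrix}\eta-\dot\eta\\ \nu r\end{bmatrix}.
\]
Extend $v$ by zero after time $t$, take Laplace transforms and eliminate $\eta$. This shows that $\mathcal C\xi$ is the response to $\nu r$ of
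\[
X(s)=U_{22}+\beta\,U_{21}(I-\beta U_{11})^{-1}U_{12},\qquad\beta=\frac{1-s}{1+s}.
\]
If $\re s>0$, then $|\beta|<1$. For any vector $c$ and $a=(I-\beta U_{11})^{-1}U_{12}c$, the matrix $U$ maps $(\beta a,c)$ to $(a,X(s)c)$. Thus $|X(s)c|\le|c|$. It follows that $X$ is proper and stable with $\|X\|_\infty\le1$. Its entries have the common denominator $\det((1+s)I-(1-s)U_{11})$, of degree at most $2n$.

For a real unit vector $c$ and $k>0$, split the row $\frac{k}{s+k}c^TX(s)$ into the parts acting on $w$ and on $w'$. Their impulse responses lie in $\mathcal G_{2n+1}$. Hence
\[
\left|\int_0^tke^{-k(t-\tau)}c^T(z-z')(\tau)\,d\tau\right|\le\nu\left(\cS_{2n+1}w(t)+\cS_{2n+1}w'(t)\right).
\]
Since $z-z'$ is continuous, letting $k\to\infty$ and maximizing over $c$ gives \eqref{point}. $\blacksquare$

\medskip
An \emph{explanation at time $t$} is a pair $\alpha=(\theta_\alpha,w_\alpha)\in\Theta\times\Lt[0,t]$ which, with the known input $u$, reproduces the measured $y$ on $[0,t]$. Let $z_\alpha$ be the corresponding output.

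\head{Theorem 1.} \emph{For every family \eqref{plant},}
\begin{equation}\label{main}
\frac{\nu(\Theta)}{\sqrt2}\le\mu^*\le100\sqrt n\;\nu(\Theta).
\end{equation}
\emph{In particular, a filter with finite level exists if and only if the LMIs \eqref{LMI} are feasible for all pairs with a common $\nu$, where $P$ may depend on the pair. For any such $\nu>0$, the level $100\sqrt n\,\nu$ is achieved by taking $\hat z(t)$ to be the point of least norm in}
\begin{equation}\label{filter}
Z(t)=\left\{\zeta:\ |\zeta-z_\alpha(t)|\le2\nu\,\cS_{2n+1}w_\alpha(t)\ \text{ for every explanation $\alpha$ at time $t$}\right\}.
\end{equation}

\head{Proof:} Suppose that a filter has level $\mu$. Two trajectories with the same data on $[0,T]$ receive the same estimate there. So
\[
\|z-z'\|_T\le\mu(\|w\|_T+\|w'\|_T)\le\sqrt2\,\mu\left(\|w\|_T^2+\|w'\|_T^2\right)^{1/2},
\]
which is the lower bound.

For the upper bound, let $\nu\ge\nu(\Theta)$ be positive and finite, and write $s_\alpha=\cS_{2n+1}w_\alpha(t)$. The set $Z(t)$ is closed and convex. If no explanation has finite $s_\alpha$, it is the whole space. Otherwise choose explanations $\alpha_k$ with $s_{\alpha_k}\to s_*=\inf_\alpha s_\alpha$. By Lemma 3 the points $z_{\alpha_k}(t)$ are bounded, and any limit point $\zeta$ satisfies
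\[
|\zeta-z_\alpha(t)|\le\nu(s_*+s_\alpha)\le2\nu s_\alpha\qquad\text{for every }\alpha .
\]
So $Z(t)$ is nonempty. Thus $\hat z(t)$ is well defined, and it depends only on the data on $[0,t]$.

We check that $\hat z$ is measurable on each interval $[0,T]$. The triples $(t,\theta,w)\in[0,T]\times\Theta\times\Lt[0,T]$ for which $(\theta,w)$ is an explanation at time $t$ form a Borel set. On this set $z_\alpha(t)$ is Borel and $s_\alpha$ is lower semicontinuous. Projections of Borel sets in Polish spaces are Lebesgue measurable \cite{Kechris}. Therefore
\[
\varphi(t,\zeta)=\max\Big\{0,\ \sup_\alpha\big(|\zeta-z_\alpha(t)|-2\nu s_\alpha\big)\Big\}
\]
is measurable in $t$. In $\zeta$ it is convex and $1$-Lipschitz, with zero set $Z(t)$. The minimizer of $|\zeta|^2+k\varphi(t,\zeta)$ is then measurable in $t$, and it converges to $\hat z(t)$ as $k\to\infty$.

The true parameter and disturbance form an explanation at every time. Hence
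\begin{equation}\label{err}
|z(t)-\hat z(t)|\le2\nu\,\cS_{2n+1}w(t).
\end{equation}
By Lemma 2 the filter has level $56\sqrt{2n+1}\,\nu\le100\sqrt n\,\nu$. Letting $\nu$ decrease to $\nu(\Theta)$ completes the proof. $\blacksquare$

\head{Remark 1.} Selecting the least disturbance that explains the data is the idea of minimum-energy estimation \cite{Mortensen}, also used in \cite{BF}. Here the energy is replaced by a maximal function. By \eqref{err} and Lemma 2, $|z-\hat z|\le376(2n+1)\nu\,\cM w$, so the same filter has finite $\mathcal L_p$ gain for every $1<p\le\infty$. One may also replace $\cS_{2n+1}$ in \eqref{filter} by the simpler $188(2n+1)\cM$, which gives a level of order $n\nu$. In either form the filter stores all past data, and we make no claim about its computational cost.

\head{Remark 2.} A Lipschitz function of measured coordinates can be included in the upper bound. Suppose that $y=Cx+Dw$ with $C,D$ known, and that the state equation contains a known term $\Phi(Cx,u)$ with global Lipschitz constant $\gamma$ in its first argument. Treat $\Phi(y,u)$ as a further known input. The remainder has size at most $\gamma|Dw|$ and is a further disturbance. Theorem 1 applies to this enlarged linear family, and the resulting level is multiplied by $(1+\gamma^2\|D\|^2)^{1/2}$. Nonlinearities depending on unmeasured states are not covered.

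\section{Sharpness of the Dependence on the Order}

We now construct families in which a filter must guess about $n$ signs, each just before it can be observed, while any two plants with equal data can disagree only once. The construction needs filters of low order that release pulses at prescribed times and are exactly silent before.

Fix $\psi\in C_c^\infty(0,1)$ with $\|\psi\|=1$. In this section, $\lesssim$ hides constants that depend only on $\psi$.

\head{Lemma 4.} \emph{There is a constant $c_0$ with the following property. Let $K=16^L$ with $L\ge1$ an integer, and let $t_k=2K+k$. There are a vector signal $w$ with $\|w\|\le c_0$ and proper stable real-rational rows $X_0,\dots,X_{K-1}$ with $\|X_k\|_\infty\le c_0$, all sharing one denominator of degree at most $8K$, such that}
\begin{equation}\label{pulse}
(X_kw)(t)=\psi(t-t_k)\qquad\text{\emph{for }}0\le t\le t_k+1 .
\end{equation}

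\head{Proof:} The pulse is built in $L$ stages. Later stages have more bandwidth but shorter memory. Put $R=2^L$, and for $0\le l<L$ put $T_l=4^{-l}K$ and $J_l=2^{-l}K$. Note that $T_l\ge4^{L+1}\ge LR+1$. Define on $\mathbb R$ the damped Jackson kernel
\[
\phi_l(t)=\gamma_l\,e^{-t/T_l}\left(\frac{\sin(J_lt/2T_l)}{\sin(t/2T_l)}\right)^4,
\]
with $\gamma_l$ chosen so that $\int_{-R}^R\phi_l=1$. The fourth power is a trigonometric polynomial of degree $2(J_l-1)$ in $t/T_l$. So all translates of $\phi_l$ are combinations of the same decaying exponentials, at most $4J_l$ in number.

The quotient of sines is at least $2J_l/\pi$ for $|t|\le2^{-l}$. For $|t|\le\pi T_l$ its modulus is at most $J_l\min(1,\pi/(2^l|t|))$. Hence
\begin{equation}\label{jack}
0\le\phi_l(t)\lesssim2^l(1+2^l|t|)^{-4}\qquad(|t|\le\pi T_l).
\end{equation}
Since $\phi_l(t+2\pi T_l)=e^{-2\pi}\phi_l(t)$, we also have $\int_{-\pi T_l}^\infty\phi_l\lesssim1$.

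Let $p_l=\phi_l\mathbf 1_{[-R,R]}$, $\rho_0=\psi$ and $\rho_{l+1}=\rho_l-p_l*\rho_l$. Every $\rho_l$ vanishes to the left of $-LR$. The Fourier multiplier taking $\rho_l$ to $\rho_{l+1}$ is bounded by $2$. By \eqref{jack} it is also bounded by $|\omega|\int|t|p_l\lesssim2^{-l}|\omega|$. Using the second bound for the last four factors when $l\ge4$, and the first bound otherwise, gives
\begin{equation}\label{rho}
\|\rho_l\|\lesssim8^{-l}\qquad(0\le l\le L).
\end{equation}

For given $k$ and $l$, write $t_k=a+\tau$, where $a$ is a multiple of $T_l$ and $T_l\le\tau<2T_l$. Then $a\ge K\ge LR$, and for fixed $l$ the number $a$ takes $4^l$ values as $k$ varies. Give $w$ one component $2^l\rho_l(t-a)$ for each such pair $(l,a)$. These components vanish for $t<0$, and by \eqref{rho} their total energy is $\lesssim\sum_l4^l\,4^l\,64^{-l}\lesssim1$.

At stage $l$, let $X_k$ act on its own component $(l,a)$ through the impulse response $2^{-l}\phi_l(t-\tau)$, $t\ge0$, and ignore the other components of that stage. This response has $\mathcal L_1$ norm $\lesssim2^{-l}$, so $\|X_k\|_\infty\lesssim1$. The common denominator has degree at most $\sum_l4J_l\le8K$.

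The output of stage $l$ at time $t_k+t$ is $\int_{-\tau}^\infty\phi_l(r)\rho_l(t-r)\,dr$. For $t\le1$, only values $r\le1+LR\le\pi T_l$ contribute. Also $R\le\tau\le\pi T_l$. So on $[0,t_k+1]$ this output differs from $(p_l*\rho_l)(\cdot-t_k)$ by a signal of norm at most
\[
\|\rho_l\|\int_{R<|r|<\pi T_l}\phi_l(r)\,dr\lesssim8^{-l}R^{-3}.
\]
Now $\sum_lp_l*\rho_l=\psi-\rho_L$ and $R^{-3}=8^{-L}$. Thus \eqref{pulse} holds up to an error of norm $\lesssim8^{-L}$. For each $k$, give $w$ one more component, equal to minus this error on $[0,t_k+1]$ and to zero afterwards, and let $X_k$ alone read it, with unit gain. The added energy is $\lesssim K\,64^{-L}\le1$, and \eqref{pulse} is now exact. $\blacksquare$

\head{Theorem 2.} \emph{There is an absolute constant $c>0$ such that, for every $n$, some finite family \eqref{plant} of stable plants of order $n$ satisfies $0<\nu(\Theta)<\infty$ and $\mu^*\ge c\sqrt n\,\nu(\Theta)$.}

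\head{Proof:} Take $K$ and $X_k$ from Lemma 4. Let $u=(u_0,\dots,u_{K-1})$ and let $U_k$ be the response of $1/(s+1)$ to $u_k$. For $\theta\in\{-1,1\}^K$ define a plant with $z=\sum_k\theta_kU_k$, whose measurement consists of
\begin{equation}\label{meas}
w,\qquad \theta_ju_k\quad(j<k),\qquad \sum_k2^{-k}\theta_k(U_k-X_kw).
\end{equation}
The output $z$ needs one state. The last measurement is scalar and has a denominator of degree at most $8K+1$, so its observer canonical form needs at most that many states. The plants are therefore stable and of order at most $8K+2$.

Suppose that two trajectories have the same data on $[0,T]$. Then $w=w'$ there, and $z=z'$ if $\theta=\theta'$. Otherwise let $j$ be the first index with $\theta_j\ne\theta_j'$. The middle measurements force $u_k=0$ on $[0,T]$ for all $k>j$, so $z-z'=2\theta_jU_j$. The last measurement then gives
\[
\|U_j\|_T\le\sum_{k\ge j}2^{j-k}\|X_kw\|_T\le2c_0\|w\|_T .
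\]
Hence $\nu(\Theta)\le4c_0$.

Next apply the signal $w$ of Lemma 4, and choose $u$ so that $U_k(t)=\psi(t-t_k)$. By \eqref{pulse} and \eqref{meas}, the data on $[0,t_k+1]$ do not depend on $\theta_k$. On $[t_k,t_k+1]$ we have $z=\theta_k\psi(t-t_k)$. So for any filter, the squared error on this interval, averaged over $\theta$, is at least one. Summing over $k$ gives $\mu^*\ge\sqrt K/c_0$. In particular $\nu(\Theta)>0$ by Theorem 1, and
\[
\mu^*\ge\frac{\sqrt K}{4c_0^2}\,\nu(\Theta).
\]

For $n\ge130$, choose the largest $K=16^L$ with $8K+2\le n$ and add idle stable states. For $n<130$, take one stable plant with $y=0$ and a nonzero transfer function from $w$ to $z$, and use the lower bound in \eqref{main}. $\blacksquare$

\section{Robustness Against Norm-Bounded Uncertainty}

We return to the uncertainty structure of \cite{deSouza,AM}, without the nonlinear term and with the same right factor $N$ in both equations:
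\begin{equation}\label{nb}
\dot x=A_Fx+Bw,\qquad y=C_Fx+Dw,\qquad z=Hx,
\end{equation}
where $A_F=A+M_1FN$, $C_F=C+M_2FN$ and $\|F\|\le1$. The uncertainty enters through the signal $d=FNx$. The system matrix of this channel is
\[
\Pi(s)=\begin{bmatrix}sI-A&-M_1\\C&M_2\end{bmatrix}.
\]

\subsection{Constant Parameters}

The next filter has the structure of a Kazantzis--Kravaris/Luenberger observer \cite{AP}.

\head{Theorem 3.} \emph{Let $F$ be constant. Suppose that $\Pi(s)$ has full column rank for some $s$, and also at every eigenvalue $s$ with $\re s\ge0$ of every $A_F$, $\|F\|\le1$. Then there is a filter with a common finite level for all $F$, consisting of a stable finite-dimensional linear system followed by a globally Lipschitz static map. When $w=0$, its error decays exponentially from every $x(0)$, uniformly in $F$.}

\head{Proof:} In the Laplace domain, $\Pi(s)$ maps $(x,d)$ to $(Bw+x(0),\,y-Dw)$. The Smith form of $\Pi$ therefore gives real polynomial matrices $V_1,V_2$ and a real polynomial $q$, whose roots are the points where $\Pi$ loses rank, such that
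\begin{equation}\label{smith}
q(s)x=V_1(s)(Bw+x(0))+V_2(s)(y-Dw).
\end{equation}
Factor $q=q_-q_+$, where $q_-$ is Hurwitz and the roots of $q_+$ lie in $\re s\ge0$. Choose $\alpha>\max_F\|A_F\|$ and an integer $a$ larger than the degrees of $q$, $V_1$ and $V_2$. For $0\le j<2n$ define
\[
\Psi_j(s)=\frac{q_+(s)}{(s+\alpha)^{a+j}},\qquad \xi_j=\frac{V_2(s)}{q_-(s)(s+\alpha)^{a+j}}\,y .
\]
The map from $y$ to $\xi=(\xi_j)_j$ is the linear part of the filter.

By \eqref{smith}, $\xi_j-\Psi_j(s)x$ is the response of a fixed stable strictly proper system to $w$ and $x(0)$. Moreover,
\[
\Psi_j(s)x-\Psi_j(A_F)x=\big(\Psi_j(s)I-\Psi_j(A_F)\big)(sI-A_F)^{-1}(Bw+x(0)).
\]
By the resolvent identity, the transfer matrix on the right is a polynomial in $(s+\alpha)^{-1}$ without constant term, with coefficients continuous in $F$. Let $\Lambda_F$ be the matrix obtained by stacking the $\Psi_j(A_F)$. We have shown that $\xi=\Lambda_Fx+\varepsilon$, where $\varepsilon$ is the response to $w$ and $x(0)$ of a stable system with a fixed denominator and uniformly bounded coefficients.

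We claim that there is a constant $c$ such that
\begin{equation}\label{inj}
|x-x'|\le c\,|\Lambda_Fx-\Lambda_{F'}x'|\qquad\text{for all }x,x'\text{ and all admissible }F,F'.
\end{equation}
Let $\mathbf A=\operatorname{diag}(A_F,A_{F'})$ and $W=(\mathbf A+\alpha I)^{-1}$. The matrix $\Psi_0(\mathbf A)$ is a fixed polynomial in $W$. It is invertible, because no root of $q_+$ is an eigenvalue of $\mathbf A$. Apply the Cayley--Hamilton theorem first to $\Psi_0(\mathbf A)$ and then to $W$. This gives $\Psi_0(\mathbf A)^{-1}=\sum_{j<2n}c_jW^j$, with scalars $c_j$ that are continuous in $(F,F')$ and hence bounded. Thus $I=\sum_jc_j\Psi_j(\mathbf A)$, so
\[
x-x'=\sum_jc_j\big(\Psi_j(A_F)x-\Psi_j(A_{F'})x'\big).
\]
This proves \eqref{inj}.

The map $\Lambda_Fx\mapsto x$ is therefore well defined and $c$-Lipschitz on the union of the ranges of the $\Lambda_F$. By Kirszbraun's theorem it extends to a $c$-Lipschitz map $f$ on the whole space. The estimate $\hat z=Hf(\xi)$ satisfies $|z-\hat z|\le c\|H\|\,|\varepsilon|$, which gives both assertions. $\blacksquare$

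\head{Corollary 1.} \emph{Let $F$ be constant, let $M_1$ be a single column, and let $(A,M_1)$ be stabilizable. A filter with finite level exists for every choice of $B,D,H$ if and only if each pair $(A_F,C_F)$, $\|F\|\le1$, is detectable.}

\head{Proof:} Assume detectability. If every $A_F$ is Hurwitz, then $\hat z=0$ has finite level by compactness. Otherwise let $A_Fv=sv$ with $v\ne0$ and $\re s\ge0$. By stabilizability the kernel of $[sI-A,\ -M_1]$ is one-dimensional, so it is spanned by $(v,FNv)$. The matrix $\Pi(s)$ maps this vector to $(0,C_Fv)\ne0$. Hence Theorem 3 applies.

Conversely, take $H=I$ and $\left[\begin{smallmatrix}B\\D\end{smallmatrix}\right]=I$. An undetectable mode can then be excited by a compactly supported disturbance while $y$ stays zero. Comparison with the zero trajectory gives $\nu(F,F)=\infty$. $\blacksquare$

\subsection{Time-Varying Parameters and Linear Filters}

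One can always disregard the bound on $F$ and treat $d$ as an unknown input, as in \cite{Hautus}. Let $\mu_0\in[0,\infty]$ be the least constant such that $\|He\|_T\le\mu_0\|w\|_T$ for every $T$ and every solution on $[0,T]$ of
\begin{equation}\label{null}
\dot e=Ae+M_1d+Bw,\qquad0=Ce+M_2d+Dw,\qquad e(0)=0,
\end{equation}
with $d,w\in\Lt[0,T]$. As before, $\mu_0=\infty$ if there is no such constant.

\head{Theorem 4.} \emph{Suppose that $\left[\begin{smallmatrix}B\\D\end{smallmatrix}\right]$ has full row rank, and that $N(sI-A_{F_0})^{-1}M_1$ has a pole in $\re s>0$ for some $F_0$ with $\|F_0\|<1$. Then each of the following equals $\mu_0$:}
\begin{itemize}
\item[(i)] \emph{for any $\varrho>0$, the infimum of the levels of all filters, when $F$ ranges over the smooth functions with $\|F(t)\|\le1$ and $\|\dot F(t)\|\le\varrho$;}
\item[(ii)] \emph{the infimum of the levels of all linear filters, time-varying ones included, when $F$ ranges over the constants with $\|F\|\le1$.}
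\end{itemize}

\head{Proof:} Let $\mu_0<\mu<\infty$. The construction in Section 2.2 and Lemma 3, applied to \eqref{null}, gives a stable $X$ with $\|X\|_\infty\le1$ such that $He=\mu Xw$ along all its solutions. For a trajectory with arbitrary inputs $(d,w)$, put $\hat z=Hx-\mu Xw$. Two trajectories with the same $y$ on $[0,T]$ differ by a solution of \eqref{null}. So $\hat z$ is a causal linear function of $y$ alone, and it has level $\mu$ for every $d$. Both infima are therefore at most $\mu_0$.

For the lower bounds, replace $(A,C)$ by $(A_{F_0},C_{F_0})$, which does not change $\mu_0$. Now $d=\Delta Nx$, where $\Delta=F-F_0$ may be any sufficiently small matrix. We call the plant with $\Delta=0$ nominal. Choose $Q$ with $BQ=M_1$ and $DQ=M_2$.

(i) Let a filter have level $\mu$, and let $(e,d,w)$ solve \eqref{null} on $[0,T]$. The function $Ne^{At}B$ is not square integrable, since $Ne^{At}BQ$ is not. Hence there are disturbances $w_k$ supported in intervals $[0,\tau_k]$, with $\|w_k\|\to0$, whose nominal states $x_k$ satisfy $|Nx_k(\tau_k)|\to\infty$. The functions $Nx_k(\tau_k+t)$, $0\le t\le T$, lie in a fixed finite-dimensional space of analytic functions. Divide them by their supremum norms $a_k$, which tend to infinity. A subsequence then converges in $C^1$ to a nonzero analytic function, which has finitely many zeros in $[0,T]$.

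Approximate $e$ in $H^1$ by smooth functions vanishing at $0$. Approximate $d$ in $\Lt$ by smooth functions vanishing near those zeros and near $0$ and $T$. By the rank assumption, \eqref{null} can be restored by a change of $w$ that is small in $\Lt$. So it suffices to treat $e$ and $d$ of this kind. Put
\[
x_\pm(t)=x_k(\tau_k+t)\pm e(t),\qquad
\Delta_\pm(\tau_k+t)=\pm\frac{d(t)\,(Nx_\pm(t))^T}{|Nx_\pm(t)|^2},
\]
with $\Delta_\pm=0$ outside the shifted support of $d$. For large $k$ these matrices are smooth with $C^1$ norm $O(1/a_k)$, so $F_0+\Delta_\pm$ is admissible. With this parameter and the disturbance $w_k\pm w(\cdot-\tau_k)$, the state at time $\tau_k+t$ is $x_\pm(t)$. Both signs give the same measurement on $[0,\tau_k+T]$. Therefore
\[
2\|He\|_T\le2\mu\left(\|w\|_T+\|w_k\|\right).
\]
Letting $k\to\infty$ gives $\mu_0\le\mu$.

(ii) Let a linear filter have level $\mu$. By linearity we may use complex signals. Let $\mathcal E$ be the map from the disturbance to the error for the nominal plant. A trajectory with inputs $(d,w)$ is the nominal trajectory with disturbance $w+Qd$, so its error is $\mathcal E(w+Qd)$. For $f\in\Lt(-\infty,0]$, let $f_T(t)=f(t-T)$ on $[0,T]$. Since $\mathcal E$ has gain at most $\mu$, the set
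\[
\mathcal V=\{f:\ \|\mathcal EQf_T\|_T\to0\text{ as }T\to\infty\}
\]
is a closed subspace. We show that it is the whole space.

Choose real vectors $b,c$ such that $g(s)=c^TN(sI-A)^{-1}M_1b$ has a pole $\lambda_0$ with $\re\lambda_0>0$. For small real $\beta\ne0$, the open mapping theorem applied to $1/g$ gives a solution $\lambda\ne\lambda_0$ of $\beta g(\lambda)=1$, which tends to $\lambda_0$ as $\beta\to0$. For small $\beta$ it is not an eigenvalue of $A$. Put $\Delta=\beta bc^T$ and $v=(\lambda I-A)^{-1}M_1b$. Then
\[
\Delta Nv=b,\qquad(A+M_1\Delta N)v=\lambda v .
\]
Steer this plant to $e^\lambda v$ at time $1$ by a disturbance supported in $[0,1]$, and multiply the whole trajectory by $e^{-\lambda T}$. As $T\to\infty$ we get $\|w\|\to0$ and $\|d-f_T\|_T\to0$, where $f(t)=be^{\lambda t}$. Since this plant is admissible, $\|\mathcal E(w+Qd)\|_T\le\mu\|w\|$. So $f\in\mathcal V$.

These exponentials $e^{\lambda t}$ span a dense subspace of $\Lt(-\infty,0]$ by the identity theorem, because the exponents accumulate in $\re s>0$. The possible vectors $b$ form the complement of a proper subspace, so they span the space of values of $d$. Hence $\mathcal V$ is the whole space.

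Finally, take any solution of \eqref{null} and delay it so that it ends at time $T$. Its measurement vanishes on $[0,T]$, and so does the estimate. Thus $He=\mathcal E(w+Qd)$ there, and $\|He\|_T\le\mu\|w\|_T+o(1)$ as $T\to\infty$. Neither norm depends on the delay, so $\mu_0\le\mu$. $\blacksquare$

\head{Remark 3.} In Theorem 4, $\mu_0=\infty$ whenever $\Pi(s)$ has a null vector $(v,d)$ with $\re s\ge0$ and $Hv\ne0$. Indeed, by the rank assumption this mode of \eqref{null} can be excited by a compactly supported disturbance. Such a zero is then an obstruction wherever it lies in the closed right half-plane. In Theorem 3, a zero is excluded only if it is also a possible pole of the plant.

\section{Combined Performance over the Family}

A designer may ask for a small level near the nominal plant and accept a larger one as the uncertainty grows. This is a multiobjective problem with one objective for each plant. Up to a factor of order $\sqrt n$, its feasible set is determined by the problems with two objectives.

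\head{Corollary 2.} \emph{For the family \eqref{plant}, let $\mu:\Theta\to(0,\infty)$ be a Borel function. Suppose that for every $\theta,\theta'$ some filter has level $\mu(\theta)$ for $\Sigma_\theta$ and level $\mu(\theta')$ for $\Sigma_{\theta'}$. Then a single filter has level $142\sqrt n\,\mu(\theta)$ for $\Sigma_\theta$, simultaneously for all $\theta\in\Theta$.}

\head{Proof:} Take $\mu(\theta)w$ as the new disturbance, which divides $B_\theta$ and $D_\theta$ by $\mu(\theta)$. Every pair in the new family has a filter of level one. The lower bound in Theorem 1, applied to each pair, gives $\nu(\Theta)\le\sqrt2$. Now use the filter \eqref{filter} with $\nu=\sqrt2$. $\blacksquare$

\head{Example:} Consider
\[
\dot x=\theta x+w_1,\qquad y=(2-\theta)x+w_2,\qquad z=x,\qquad|\theta|\le1 .
\]
This is \eqref{nb} with $A=0$, $C=2$, $M_1=N=1$ and $M_2=-1$. The family contains unstable plants, so the LMI of \cite{AM} is infeasible. Theorem 4 applies with $F_0=1/2$, and $\Pi(2)$ has the null vector $(1,2)$. By Remark 3, no linear filter has a finite level, and no filter at all has one if $\theta$ may drift.

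For constant $\theta$, a filter exists by Corollary 1. In this case one state is enough:
\[
\dot\eta=-2\eta+y,\qquad
\hat\theta=\operatorname{sat}(y/\eta-2),\qquad
\hat z=h(\hat\theta)\eta,\qquad h(\theta)=\frac{2+\theta}{2-\theta}.
\]
Here $\eta(0)=0$, $\operatorname{sat}$ is the projection onto $[-1,1]$, and $\hat z=0$ when $\eta=0$. To verify the level, put
\[
r=y-(2+\theta)\eta=\frac{(2-\theta)w_1+(s-\theta)w_2}{s+2},
\]
so that $\|r\|_T\le\sqrt{5/2}\,\|w\|_T$. We have $|\hat\theta-\theta|\,|\eta|\le|r|$ and $x=h(\theta)\eta+(r-w_2)/(2-\theta)$. Since $|h'|\le4$ on $[-1,1]$, it follows that $|z-\hat z|\le5|r|+|w_2|$. Hence the level is at most $5\sqrt{5/2}+1<9$ for every constant $\theta\in[-1,1]$.

\section{Conclusion}

For linear plants of order $n$ with constant unknown parameters, robust $H_\infty$ filtering is possible exactly when the pairwise LMI index is finite. This index determines the optimal level up to a factor of order $\sqrt n$, and that order is sharp. Plant stability is thus not an inherent price of parametric uncertainty. Under the hypotheses of Theorem 4, instability does have a price once the filter is required to be linear or the parameters are allowed to drift: the bound on the uncertainty is then of no use. A finite-dimensional filter was obtained under a rank condition. Whether one exists for every family with finite index remains open.

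\end{document}
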